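\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\gW}{\nabla_{\mathbb{W}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Tan}{\operatorname{Tan}}

\title{\textbf{A Short Convergence Proof for Random Coordinate Methods on the Wasserstein Space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Wasserstein Coordinate Descent (RWCD) and its proximal-gradient version (RWCP) minimize a functional of a probability measure by moving mass along one random axis at a time. Xu and Li proved rates for both methods in the non-convex, geodesically convex and Polyak--{\L}ojasiewicz regimes. We derive all six rates from one comparison: the objective of the proximal subproblem lies between the energy and an explicit quadratic. The proof uses no first-order optimality condition and no estimate of the step length. RWCD is the case of a zero regularizer, and its constants are recovered exactly. For RWCP, with unchanged hypotheses and parameters, the constant is halved.
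\end{abstract}

\section{Introduction}

Many problems in sampling and mean-field learning ask for a probability measure of least energy:
\[
\min_{\mu\in\Ptwo} E[\mu],\qquad E=G+\Psi .
\]
For the corresponding problem on $\R^d$, random coordinate methods are attractive because their complexity depends on the smoothness of the objective along each axis separately~\cite{N12}. Xu and Li~\cite{XL26} carried these methods over to measures. Their updates have the form $\mu\mapsto(\Id+T)_\#\mu$, with $T$ parallel to a randomly chosen axis. In RWCD, $T$ is a multiple of one component of the Wasserstein gradient. In RWCP, $T$ solves a subproblem in which $G$ is linearized and $\Psi$ is kept intact. Their main results, \cite[Theorems~12 and~14]{XL26}, give three convergence rates for each method.

Each of those theorems has its own descent lemma, and most of the work goes into the one for RWCP. Its proof computes the functional derivative of $T\mapsto\Psi[(\Id+T)_\#\mu]$ from a first variation of $\Psi$, and obtains the Euler--Lagrange equation of the subproblem. That equation and Young's inequality bound the gradient by the step length. A second estimate bounds the step length by the decrease in energy, and the proximal parameter is tuned to balance the two.

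We bypass this route. Up to an additive constant, the subproblem minimizes a function $Q$ that lies above the energy. For any trial displacement $\widehat T$ along the chosen axis,
\[
E[\mu_{k+1}]\le Q(T_k)\le Q(\widehat T).
\]
If $\widehat T$ is a coordinate gradient step, a Taylor bound on the right-hand side already gives the required decrease. Nothing more has to be known about the minimizer $T_k$.

\paragraph{Contributions.}
We give a self-contained proof of both theorems.
\begin{itemize}
\item \textbf{One Descent Lemma:} The comparison above replaces both descent lemmas and the functional-derivative lemma \cite[Lemmas~13, 15 and~16]{XL26}. First variations are not used.
\item \textbf{Direct Rates:} The convex rate follows from a telescoping sum, in place of Jensen's inequality and a nonlinear recursion solved through reciprocals. The Taylor bound and the final steps in the other two regimes are the standard ones, and we include their proofs.
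\item \textbf{Smaller Constants:} The parameters enter only through two linear inequalities. These give every rate with one constant $K$, listed in Table~\ref{tab:K}.
\end{itemize}

\begin{table}[htb]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{The constant $K$ in the rates $K(E[\mu_0]-E_*)/k$, $KR_0^2/k$ and $(1-2m/K)^k$. Here $L_i,H_i$ are the coordinate smoothness constants of $G,\Psi$, while $\eta_i$ and $p_i$ are the proximal parameters and sampling probabilities.}
\label{tab:K}
\begin{tabular}{lcccc}
\toprule
Method & $\eta_i$ & $p_i\propto$ & $K$ in \cite{XL26} & $K$ here\\
\midrule
RWCD ($\Psi=0$) & $L_i$ & $L_i$ & $2\sum_iL_i$ & $2\sum_iL_i$\\
RWCP & $L_i+\sqrt{L_i^2+H_i^2}$ & $\eta_i$ & $8\sum_i\eta_i$ & $4\sum_i\eta_i$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:rwcp} proves the rates for RWCP, and Section~\ref{sec:rwcd} reads off those for RWCD. The descent lemma and the Taylor bound are proved in Appendices~\ref{app:descent} and~\ref{app:taylor}.

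\subsection{Related Work}
\begin{itemize}
\item \textbf{Optimization on Wasserstein Space:}
The algorithms, the hypotheses and the theorems reproved here are due to Xu and Li~\cite{XL26}, whose proof is the only earlier one we know. The differential calculus comes from~\cite{AGS08}. Block methods for several measures are analyzed in~\cite{YCY24}. Euclidean arguments can also be transferred by lifting measures to a Hilbert space of random variables~\cite{GT19,TLG26}. We do not need a lifting theorem, since each step is estimated within $L^2(\mu_k)$.

\item \textbf{Coordinate Methods in Euclidean Space:}
The analysis of random coordinate descent goes back to Nesterov~\cite{N12}, and its Polyak--{\L}ojasiewicz (PL) form appears in~\cite{KNS16}. The route through the optimality condition and the step length, which \cite{XL26} adapts, is that of Chorobura and Necoara~\cite{CN23} for nonseparable regularizers.

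\item \textbf{Majorization and Potential Functions:}
Both of our devices are classical in $\R^d$. Testing a majorizing model at a trial point is used by Nesterov~\cite{N13} and Mairal~\cite[Lemma~2.1]{M13}. The random block versions in~\cite{M13,RT14} assume a separable model or regularizer. Beck and Tetruashvili~\cite{BT13} compare exact block minimization with a block gradient step. Telescoping a polynomially weighted optimality gap appears in~\cite{BG17,WMW19}. Our contribution is to show that these devices suffice for the Wasserstein theorems, with a nonseparable regularizer and no loss in the constants.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

We work in the setting of~\cite{XL26}, which this section recalls.

\subsection{Measures, Displacements and Gradients}

Let $\Ptwo$ be the set of Borel probability measures with finite second moment, and let $\W$ be the quadratic Wasserstein distance. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu;\R^d)$. With $U_i=e_ie_i^\top$, set
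\[
V_i(\mu):=\{T\in L^2(\mu;\R^d):U_iT=T\},\qquad \mu^T:=(\Id+T)_\#\mu .
\]
Thus $V_i(\mu)$ consists of the displacements along the $i$-th axis. The tangent space $\Tan_\mu$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$. A curve $(\rho_t)$ has \emph{velocity} $(v_t)$ if it solves the continuity equation
\[
\frac{d}{dt}\int\varphi\,d\rho_t=\langle\nabla\varphi,v_t\rangle_{\rho_t},\qquad \varphi\in C_c^\infty(\R^d).
\]

\begin{definition}[Wasserstein Gradient]\label{def:grad}
For a Wasserstein differentiable $F:\Ptwo\to\R$, the gradient $\gW F[\mu]\in\Tan_\mu$ is characterized by the identity
\[
\frac{d}{dt}F[\rho_t]\Big|_{t=0}=\langle\gW F[\mu],v_0\rangle_\mu
\]
along absolutely continuous curves that start at $\rho_0=\mu$ with velocity $v_0$.
\end{definition}

We apply this identity only to Lipschitz curves whose continuity equation holds at every time.

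\begin{definition}[Coordinate-wise Smoothness]\label{def:smooth}
A Wasserstein differentiable $F$ is \emph{$L_i$-smooth along coordinate $i$} if, for all $\mu\in\Ptwo$ and $T\in V_i(\mu)$,
\[
\big\|U_i\big(\gW F[\mu^T]\circ(\Id+T)-\gW F[\mu]\big)\big\|_\mu\le L_i\|T\|_\mu .
\]
\end{definition}

Smoothness is used only through the following bound. It is \cite[Proposition~7]{XL26}, and we prove it from the definitions in Appendix~\ref{app:taylor}.

\begin{proposition}[Taylor Bound]\label{prop:taylor}
If $F$ is $L_i$-smooth along coordinate $i$, then for all $\mu\in\Ptwo$ and $T\in V_i(\mu)$,
\[
F[\mu^T]\le F[\mu]+\langle\gW F[\mu],T\rangle_\mu+\frac{L_i}{2}\|T\|_\mu^2 .
\]
\end{proposition}

\subsection{Conditions on the Energy Landscape}

Throughout, $E_*:=\inf E$ is finite. In~\cite{XL26} it is the value $E[\mu_*]$ at a minimizer.

\begin{definition}[Geodesic Convexity and the PL Condition]\label{def:convex}
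For $m\ge0$, the functional $E$ is \emph{$m$-geodesically convex} if
\[
E[\nu]\ge E[\mu]+\int\gW E[\mu](x)\cdot(y-x)\,d\pi(x,y)+\frac m2\W^2(\mu,\nu)
\]
whenever $\pi$ is an optimal coupling of $\mu,\nu\in\Ptwo$. We say \emph{geodesically convex} for $m=0$ and \emph{$m$-strongly convex} for $m>0$. For $m>0$, the \emph{$m$-PL condition} is the inequality $E[\mu]-E_*\le\frac1{2m}\|\gW E[\mu]\|_\mu^2$ for all $\mu$.
\end{definition}

\begin{assumption}[Bounded Sublevel Set]\label{asp:level}
The set $S$ of minimizers of $E$ is nonempty, and there is $R_0<\infty$ such that $\inf_{\nu\in S}\W(\mu,\nu)\le R_0$ whenever $E[\mu]\le E[\mu_0]$.
\end{assumption}

\section{Random Wasserstein Coordinate Proximal-Gradient (RWCP)}\label{sec:rwcp}

Let $E=G+\Psi$, with $G$ and $\Psi$ Wasserstein differentiable. At the measure $\mu$ and along coordinate $i$, RWCP minimizes the model
\begin{equation}\label{eq:model}
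Q_{\mu,i}(T):=G[\mu]+\langle\gW G[\mu],T\rangle_\mu+\frac{\eta_i}{2}\|T\|_\mu^2+\Psi[\mu^T],
\qquad T\in V_i(\mu).
\end{equation}
The subproblem in~\cite{XL26} has the same minimizers. It omits the constant $G[\mu]$ and ranges over all of $L^2(\mu;\R^d)$, with $U_iT$ in place of $T$ except in the quadratic term. That term forces $T=U_iT$ at any minimizer.

\begin{algorithm}[htb]
\caption{RWCP \cite{XL26}, with free parameters}
\label{alg:rwcp}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mu_0\in\Ptwo$, a probability vector $p$, and $\eta_i\ge0$ with $\eta_i>0$ whenever $p_i>0$.
\For{$k=0,1,\dots$}
\State Draw $i_k\sim p$, independently of the past.
\State Choose a minimizer $T_k$ of $Q_{\mu_k,i_k}$ over $V_{i_k}(\mu_k)$.
\State Set $\mu_{k+1}=(\Id+T_k)_\#\mu_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{XL26}, the algorithm presupposes that a minimizer exists. Ties may be broken by any rule depending on $i_0,\dots,i_k$. Each $\mu_k$ then takes finitely many values, so all expectations below are finite sums.

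\begin{theorem}[Convergence of RWCP]\label{thm:rwcp}
Let $G$ be $L_i$-smooth and $\Psi$ be $H_i$-smooth along each coordinate $i$. Let $K$ and the parameters of Algorithm~\ref{alg:rwcp} satisfy
\begin{equation}\label{eq:params}
\eta_i\ge L_i,\qquad Kp_i\ge2(\eta_i+H_i),\qquad i=1,\dots,d .
\end{equation}
Then $E[\mu_k]$ is non-increasing along every run, and the following hold for all $k\ge1$.
\begin{itemize}
\item \textbf{Non-convex:} With no further assumption,
\[
\Ex\Big[\min_{0\le t<k}\|\gW E[\mu_t]\|_{\mu_t}^2\Big]\le\frac{K(E[\mu_0]-E_*)}{k}.
\]
\item \textbf{Geodesically Convex:} Under geodesic convexity of $E$ and Assumption~\ref{asp:level},
\[
\Ex\big[E[\mu_k]-E_*\big]\le\frac{KR_0^2}{k}.
\]
\item \textbf{$m$-Strongly Convex / $m$-PL:} Under either condition on $E$,
\[
\Ex\big[E[\mu_k]-E_*\big]\le\Big(1-\frac{2m}{K}\Big)^k(E[\mu_0]-E_*).
\]
\end{itemize}
\end{theorem}

The parameters and the constant in~\cite{XL26} are
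\[
\eta_i=L_i+\sqrt{L_i^2+H_i^2},\qquad p_i=\frac{\eta_i}{\sum_j\eta_j},\qquad \mathcal C=8\sum_j\eta_j .
\]
They satisfy $\eta_i\ge\max\{L_i,H_i\}$, and hence $\frac{\mathcal C}{2}p_i=4\eta_i\ge2(\eta_i+H_i)$. So \eqref{eq:params} holds with $K=\mathcal C$, which gives \cite[Theorem~14]{XL26} exactly. It also holds with the better constant $K=\mathcal C/2$.

All three rates come from the next lemma, proved in Appendix~\ref{app:descent}.

\begin{lemma}[Descent by Comparison]\label{lem:descent}
Under the hypotheses of Theorem~\ref{thm:rwcp}, $E[\mu_{k+1}]\le E[\mu_k]$ and
\[
\Ex\big[E[\mu_{k+1}]\mid i_0,\dots,i_{k-1}\big]\le E[\mu_k]-\frac1K\|\gW E[\mu_k]\|_{\mu_k}^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rwcp}]
Put $\Delta_t=E[\mu_t]-E_*\ge0$ and $g_t=\|\gW E[\mu_t]\|_{\mu_t}$. Lemma~\ref{lem:descent} gives monotonicity and
\begin{equation}\label{eq:descent}
\Ex\Delta_{t+1}\le\Ex\big[\Delta_t-g_t^2/K\big].
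\end{equation}
If $E$ is $m$-geodesically convex, Definition~\ref{def:convex} and the Cauchy--Schwarz inequality also give
\begin{equation}\label{eq:gap}
E[\mu_t]-E[\nu]\le g_t\,\W(\mu_t,\nu)-\frac m2\W^2(\mu_t,\nu)\qquad\text{for all }\nu\in\Ptwo .
\end{equation}
\begin{itemize}
\item \textbf{Non-convex case:} Summing \eqref{eq:descent} gives $\Ex\sum_{t<k}g_t^2\le K\Delta_0$, and the sum is at least $k\min_{t<k}g_t^2$.

\item \textbf{Geodesically convex case:} Take $m=0$ in \eqref{eq:gap} and pass to the infimum over $\nu\in S$. Since $E[\mu_t]\le E[\mu_0]$, we get $\Delta_t\le R_0g_t$. Multiply \eqref{eq:descent} by $(t+1)^2$ and write $u=(t+1)g_t$:
\[
(t+1)^2\,\Ex\Delta_{t+1}-t^2\,\Ex\Delta_t
\le\Ex\Big[(2t+1)\Delta_t-\frac{u^2}{K}\Big]
\le\Ex\Big[2R_0u-\frac{u^2}{K}\Big]\le KR_0^2 .
\]
Summing over $0\le t<k$ yields $k^2\,\Ex\Delta_k\le kKR_0^2$.

\item \textbf{$m$-strongly convex or $m$-PL case:} For $m>0$, the right side of \eqref{eq:gap} is at most $g_t^2/(2m)$ for every $\nu$. Either hypothesis therefore gives $g_t^2\ge2m\Delta_t$, and \eqref{eq:descent} yields $\Ex\Delta_{t+1}\le(1-2m/K)\,\Ex\Delta_t$. If the factor is nonnegative, iterate. If it is negative, the case $t=0$ forces $\Delta_0=0$, and then every $\Delta_t$ vanishes.\qedhere
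\end{itemize}
\end{proof}

\section{Random Wasserstein Coordinate Descent (RWCD)}\label{sec:rwcd}

Let $E$ itself be $L_i$-smooth along each coordinate $i$, with $L_{\rm sum}:=\sum_iL_i>0$. RWCD draws $i_k$ with probabilities $p_i=L_i/L_{\rm sum}$ and sets
\begin{equation}\label{eq:rwcd}
\mu_{k+1}=\Big(\Id-\frac{1}{L_{i_k}}U_{i_k}\gW E[\mu_k]\Big)_{\#}\mu_k .
\end{equation}
The following is \cite[Theorem~12]{XL26}.

\begin{theorem}[Convergence of RWCD]\label{thm:rwcd}
The iterates \eqref{eq:rwcd} satisfy all conclusions of Theorem~\ref{thm:rwcp} with $K=2L_{\rm sum}$. That is, the energy never increases, and the bounds in the three regimes are respectively
\[
\frac{2L_{\rm sum}(E[\mu_0]-E_*)}{k},\qquad
\frac{2L_{\rm sum}R_0^2}{k},\qquad
\Big(1-\frac{m}{L_{\rm sum}}\Big)^k(E[\mu_0]-E_*).
\]
\end{theorem}

\begin{proof}
Take $G=E$, $\Psi=0$, $H_i=0$ and $\eta_i=L_i$. Both conditions in \eqref{eq:params} hold with equality. For a sampled coordinate $i$, the model \eqref{eq:model} is a quadratic with unique minimizer $-U_i\gW E[\mu]/L_i$. Hence Algorithm~\ref{alg:rwcp} is the iteration \eqref{eq:rwcd}.
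\end{proof}

\section{Conclusion}

The convergence theorems for RWCD and RWCP both follow from testing the proximal model at a coordinate gradient step. Optimal couplings enter only in \eqref{eq:gap}, and smoothness only through the Taylor bound.

The proof also shows how accurately the subproblem has to be solved. Minimality of $T_k$ is used once, in \eqref{eq:compare} below, to compare it with one explicit field $\widehat T$. Theorem~\ref{thm:rwcp} therefore holds, with the same constants, for any inexact solver that returns an element of $V_{i_k}(\mu_k)$ whose model value is at most that of $\widehat T$. This version does not require an exact minimizer to exist.

\appendix

\section{Proof of the Descent Lemma}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $\mu=\mu_k$ and $\xi=\gW E[\mu]=\gW G[\mu]+\gW\Psi[\mu]$. For every $i$ and $T\in V_i(\mu)$,
\begin{equation}\label{eq:sandwich}
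E[\mu^T]\;\le\;Q_{\mu,i}(T)\;\le\;E[\mu]+\langle\xi,T\rangle_\mu+\frac{\eta_i+H_i}{2}\|T\|_\mu^2 .
\end{equation}
The left inequality is Proposition~\ref{prop:taylor} for $G$, together with $L_i\le\eta_i$. The right one is Proposition~\ref{prop:taylor} for $\Psi$. When $i_k=i$, compare $T_k$ with $\widehat T=-U_i\xi/(\eta_i+H_i)$:
\begin{equation}\label{eq:compare}
E[\mu_{k+1}]\le Q_{\mu,i}(T_k)\le Q_{\mu,i}(\widehat T)
\le E[\mu]-\frac{\|U_i\xi\|_\mu^2}{2(\eta_i+H_i)}
\le E[\mu]-\frac{\|U_i\xi\|_\mu^2}{Kp_i}.
\end{equation}
This proves monotonicity. Averaging with weights $p_i$ and using $\sum_i\|U_i\xi\|_\mu^2=\|\xi\|_\mu^2$ proves the second claim.

Coordinates with $p_i=0$, if there are any, contribute nothing to that sum. For such $i$, \eqref{eq:params} forces $\eta_i=H_i=0$. Then \eqref{eq:sandwich} with $T=-sU_i\xi$ gives $E_*\le E[\mu]-s\|U_i\xi\|_\mu^2$ for all $s>0$, so $U_i\xi=0$.
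\end{proof}

\section{Proof of the Taylor Bound}\label{app:taylor}

This is the usual one-variable argument, also used in~\cite{XL26}. We include the verification of the chain rule, because $\Id+tT$ need not be injective.

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
For $t\in\R$, let $X_t=\Id+tT$, $\rho_t=(X_t)_\#\mu$ and $h(t)=F[\rho_t]$. The curve is Lipschitz, since $\W(\rho_s,\rho_t)\le|s-t|\,\|T\|_\mu$. As $\|\zeta\circ X_t\|_\mu=\|\zeta\|_{\rho_t}$, the Riesz representation theorem provides $v_t\in\Tan_{\rho_t}$ with $\|v_t\|_{\rho_t}\le\|T\|_\mu$ and
\[
\langle\zeta,v_t\rangle_{\rho_t}=\langle\zeta\circ X_t,T\rangle_\mu\qquad\text{for all }\zeta\in\Tan_{\rho_t}.
\]
For $\zeta=\nabla\varphi$, the right side equals $\frac{d}{dt}\int\varphi\,d\rho_t$, so $v_t$ is the velocity at every time. Applying Definition~\ref{def:grad} to $s\mapsto\rho_{t\pm s}$ and taking $\zeta=\gW F[\rho_t]$ gives the chain rule
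\[
h'(t)=\langle\gW F[\rho_t]\circ X_t,T\rangle_\mu .
\]
Since $T=U_iT$, Definition~\ref{def:smooth} for the displacement $tT$ yields, for $t\ge0$,
\[
h'(t)-h'(0)=\big\langle U_i\big(\gW F[\rho_t]\circ X_t-\gW F[\mu]\big),T\big\rangle_\mu\le L_it\|T\|_\mu^2 .
\]
Thus $h(t)-th'(0)-\frac{L_i}{2}t^2\|T\|_\mu^2$ is non-increasing on $[0,1]$. Comparing its values at $0$ and $1$ finishes the proof.
\end{proof}

\end{document}
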